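\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title{Average-Cost Robustness to Weakly Converging Models:\\ Local Merging in Place of Uniform Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
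\maketitle

\begin{abstract}
We consider average-cost control with a bounded continuous cost, a compact action space and a weakly continuous kernel, approximated in the sense of continuous weak convergence. Kara, Raginsky and Y\"uksel proved that policies solving the optimality equations of the approximate models are asymptotically optimal if all models are ergodic, uniformly over models, policies and initial states. We replace the ergodicity of the approximate models by a local condition, called merging. It concerns only nearby initial states and nearly optimal policies, and is needed at only one state of each closed set that optimal actions can preserve. If the kernels form a tight family and the continuous solutions of the true optimality equation form a nonempty set that is bounded modulo constants, merging gives robustness, uniformly in the initial state. No model has to be ergodic. A version without tightness contains the theorem of Kara, Raginsky and Y\"uksel. For compact state spaces and weakly continuous approximations with approximately solvable optimality equations, our conditions are necessary and sufficient for stability of the optimality equation, and for robustness that survives the addition of a strictly suboptimal idle action. For bounded continuous drift and additive noise with a positive density, we deduce that learning the model is consistent if the optimal actions at a single state are interior and act with full rank. An example on the circle shows that without this condition the empirical policy can be inconsistent.
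\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
This paper asks what must be assumed about approximate models if the average-cost policies computed from them are to perform well on the true system. The state space $\X$ is a Borel subset of a Polish space, with metric $d$, and the action space $\U$ is a metric space. Given the past, $X_{t+1}$ has law $\cT(\cdot|X_t,U_t)$, where $\cT$ is a Borel kernel. A policy chooses $U_t$, possibly at random, from the states and actions seen so far. It is \emph{stationary} if $U_t=\gamma(X_t)$. For a stage cost $c$, put
\[
J_\infty(\cT,\gamma,x)=\limsup_{N\to\infty}\frac1N E_x^{\cT,\gamma}\Big[\sum_{t<N}c(X_t,U_t)\Big],
\qquad J_\infty^*(\cT,x)=\inf_\gamma J_\infty(\cT,\gamma,x).
\]
Let $\cT_n$ be Borel kernels approximating $\cT$. We study the two problems of \cite{KRY}, in a form that is uniform in the initial state.

\medskip\noindent{\bf Problem P1: Continuity.} When does $\sup_x|J_\infty^*(\cT_n,x)-J_\infty^*(\cT,x)|$ tend to $0$?

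\medskip\noindent{\bf Problem P2: Robustness.} Let $\gamma_n$ be obtained from the average cost optimality equation (ACOE) of $\cT_n$. When does
\begin{equation}\label{robust}
\sup_{x}\big[J_\infty(\cT,\gamma_n,x)-J_\infty^*(\cT,x)\big]\to0
\end{equation}
hold?

\medskip
The following regularity conditions, which are those of \cite[Theorem 4.2]{KRY}, are in force throughout.

\begin{assumption}\label{standing}
$\U$ is compact, $c$ is bounded and continuous, and $\cT(\cdot|x,u)$ is weakly continuous in $(x,u)$. Moreover, $\cT_n(\cdot|x_n,u_n)\to\cT(\cdot|x,u)$ weakly whenever $(x_n,u_n)\to(x,u)$.
\end{assumption}

\subsection{Literature Review and Contributions}
For discounted costs, Assumption \ref{standing} suffices for continuity and robustness at each initial state \cite{KY}; see \cite{DOY} for the relation to distributional robustness. For average costs it does not. Hern\'andez-Lerma \cite[Chapter 3]{HL} treated uniformly ergodic models converging in total variation. The closest work to ours is that of Kara, Raginsky and Y\"uksel \cite{KRY}. Their main result, Theorem 4.2, gives robustness under Assumption \ref{standing} when every stationary policy mixes in total variation, at one common rate, in the true model and in all approximate models. Their Theorem 5.2 drops the common rate, but asks for positive Harris recurrence under every stationary policy and for equicontinuous optimal policies.

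Error bounds are known under stronger regularity. Those of \cite{GLM,MZ} use ergodicity or contraction together with Lipschitz conditions. Zhou, Song and Y\"uksel \cite{ZSY} use minorization or, on compact spaces, uniform Lipschitz bounds on the discounted value functions. For finite models, the optimal cost is continuous on the class of weakly communicating kernels (see, e.g., \cite{WS}), and Hochart \cite{Hochart} relates boundedness of the approximate fixed points of a nonexpansive map to solvability under perturbations.

Mixing assumptions on the approximate models are a real obstacle in learning. A model built from an empirical noise distribution is purely atomic, and it need not mix even when the true states are independent.

\medskip\noindent{\bf Contributions.} Let $\cH$ denote the set of normalized bounded continuous solutions of the true ACOE.
\begin{itemize}
\item[(i)] Theorem \ref{main} proves \eqref{robust} when $\cH\neq\emptyset$ and the approximate models satisfy a local condition, \emph{merging} or the one-step condition \emph{overlap}, at one state of each closed set that optimal actions can preserve. On a general state space we also assume that the true system loses no mass and that the approximate relative value functions are uniformly bounded. For a tight family of kernels, both follow if $\cH$ is bounded. The result covers approximate solutions of the ACOE, and it contains \cite[Theorem 4.2]{KRY} (Corollary \ref{recover}).
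\item[(ii)] Theorem \ref{converse} is a converse for compact $\X$ and weakly continuous $\cT_n$ with approximately solvable ACOEs. Merging, together with $\cH$ being nonempty and bounded, is equivalent to stability of the ACOE, and to robustness that survives the addition of a strictly suboptimal idle action. On compact spaces, Corollary \ref{isolated} identifies the true models with $\cH\ne\emptyset$ whose ACOE is stable along every approximating sequence.
\item[(iii)] Theorem \ref{learning} treats learned models with bounded drift and additive noise whose true law has a positive density. It needs a rank condition at a single state, and no ergodicity or Lipschitz property of the learned models. Theorem \ref{counter} shows that the rank condition cannot simply be removed.
\end{itemize}
Our results are asymptotic. Unlike \cite{GLM,MZ,ZSY}, they give no rates.

Several tools are borrowed. We use the relaxed limits of Barles and Perthame \cite{BP}; the lower one is used for average-cost inequalities in \cite{FKZ}. Our optimal sets play the part that Mather sets play in weak KAM theory \cite{Fathi}. Step 3 in the proof of Theorem \ref{main} adapts the metric convexity of fixed point sets of nonexpansive maps \cite{Bruck}. The counterexample uses small sets that contain a translate of every $n$-point set, in the manner of Erd\H{o}s and Kakutani \cite{EK}.

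\section{Designs, an Example, and Local Criteria for Transition Kernels}

\subsection{Designs}
Write $\cT v(x,u)=\int v\,d\cT(\cdot|x,u)$ and
\[
Tv(x)=\inf_u\,[c(x,u)+\cT v(x,u)],\qquad T^\gamma v(x)=c(x,\gamma(x))+\cT v(x,\gamma(x)).
\]
Define $T_n$ and $T_n^\gamma$ from $\cT_n$ in the same way. These operators are monotone and commute with the addition of constants. They are therefore nonexpansive in the supremum norm $\|\cdot\|$ and in the seminorm $\spn(v)=\sup v-\inf v$. For measures, $\|\mu-\nu\|_{TV}=\sup_{\|f\|\le1}|\mu f-\nu f|$. We say that $f_n\to f$ \emph{continuously} if $f_n(x_n)\to f(x)$ whenever $x_n\to x$. In that case $f$ is continuous and the convergence is uniform on compact sets.

The kernels $\cT_n$ need not be continuous. Accordingly, value functions are taken to be bounded and lower semianalytic, and policies are universally measurable. Each $T_n$ preserves this class of functions and admits $\epsilon$-minimizers \cite[Chapter 7]{BS}. From a given initial law, a stationary policy agrees almost surely with a Borel one.

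Fix a state $x_0$. Let $\cH$ be the set of bounded continuous $h$ with $h(x_0)=0$ that solve the ACOE
\[
j^*+h=Th
\]
for some constant $j^*$. If $\cH\neq\emptyset$, then $j^*=J_\infty^*(\cT,x)$ for all $x$. Boundedness of $\cH$ refers to the supremum norm.

\begin{definition}
A \emph{design} is a sequence of constants $j_n$, bounded functions $h_n$ with $h_n(x_0)=0$, and stationary policies $\gamma_n$, indexed by an infinite set of integers $n$, such that
\begin{equation}\label{design}
j_n+h_n-\epsilon_n\le T_nh_n\le T_n^{\gamma_n}h_n\le j_n+h_n+\epsilon_n,\qquad \epsilon_n\to0 .
\end{equation}
It is \emph{bounded} if $\sup_n\|h_n\|<\infty$, and \emph{robust} if \eqref{robust} holds. The ACOE is \emph{stable along} $\{\cT_n\}$ if every design has a subsequence along which $h_n$ converges continuously to an element of $\cH$.
\end{definition}

The policies of \cite[Theorem 4.2]{KRY} are the case $\epsilon_n=0$. Positive $\epsilon_n$ allows numerical errors and uniformly small errors in the cost. A subsequence of a design is a design. Any sequence $v_n$ with $\spn(T_nv_n-v_n)\to0$ \emph{generates} a design: take $h_n=v_n-v_n(x_0)$ and near minimizers $\gamma_n$. Iterating \eqref{design} gives
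\begin{equation}\label{gain}
\sup_x|J_\infty^*(\cT_n,x)-j_n|\le\epsilon_n .
\end{equation}

\subsection{An example}
Ergodicity of the true model does not give robustness, even for bounded exact designs.

\begin{example}\label{ex1}
Let $\X=\U=[0,1]$, $c(x,u)=u-x$ and $\cT(\cdot|x,u)=\delta_0$. Let
\[
\cT_n(\cdot|x,u)=q\,\delta_{1/n}+(1-q)\,\delta_0,\qquad q=\min(1,nx+u).
\]
The ACOE of $\cT_n$ at $x=1/n$ gives $j_n=-1/n$. At $x=0$ it reads $-1/n=\min_u u(1-\Delta)$, where $\Delta=h_n(0)-h_n(1/n)$. Hence $\Delta=1+1/n$ and $\gamma_n(0)=1$. The equation then determines $h_n$ everywhere, and the resulting design is bounded. On the true system $\gamma_n$ costs $1$, whereas the optimal cost is $0$. \hfill$\diamond$
\end{example}

Here the approximate controller pays to move between two states that coincide in the limit. The conditions below exclude this.

\subsection{Merging and overlap}
Fix $h\in\cH$ and define the \emph{regret}
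\[
D(x,u)=c(x,u)+\cT h(x,u)-h(x)-j^* .
\]
It is bounded and continuous, and $\min_uD(x,u)=0$. An action $u$ is \emph{optimal at} $x$ if $D(x,u)=0$. A nonempty closed set $M\subset\X$ is an \emph{optimal set} if every $x\in M$ has an optimal action $u$ with $\cT(M|x,u)=1$. For a policy $\sigma$, put
\[
R_n^k(x,\sigma)=E_x^{\cT_n,\sigma}\Big[\sum_{t<k}D(X_t,U_t)\Big],\qquad
m_n^k(x,\sigma)=\frac1k\sum_{t<k}P_x^{\cT_n,\sigma}(X_t\in\cdot).
\]

\begin{definition}\label{local}
Let $z\in\X$.
\begin{itemize}
\item[(i)] The models \emph{merge at} $z$ if for every $\eta>0$ there are $k\ge1$ and $r>0$ with the following property. If $n\ge1/r$, the states $x,y$ are within distance $r$ of $z$, and $\gamma$ is stationary with $R_n^k(y,\gamma)\le r$, then some policy $\sigma$ satisfies
\begin{equation}\label{merge}
R_n^k(x,\sigma)+\|m_n^k(x,\sigma)-m_n^k(y,\gamma)\|_{TV}\le\eta .
\end{equation}
\item[(ii)] The models \emph{overlap at} $z$ if the following holds along every subsequence. Whenever $x_n\to z$, $y_n\to z$ and $u_n\to u$ with $u$ optimal at $z$, there are $u_n'\to u$ with
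\[
\liminf_n\|\cT_n(\cdot|x_n,u_n')-\cT_n(\cdot|y_n,u_n)\|_{TV}<2 .
\]
\end{itemize}
\end{definition}

Merging says that a nearly optimal trajectory can be joined cheaply from a nearby state. Overlap is a one-step condition that is easier to check. Both hold automatically at an isolated point of $\X$.

On noncompact spaces we also need a condition that prevents the true system from losing mass. Let
\[
\rho(F)=\sup_{x}\ \sup_{\gamma\text{ stationary}}\ \limsup_{N\to\infty}\frac1N\sum_{t<N}P_x^{\cT,\gamma}(X_t\in F).
\]

\begin{assumption}\label{escape}
$\rho(F_m)\to0$ whenever closed sets $F_m$ decrease to the empty set.
\end{assumption}

A compact set misses $F_m$ for large $m$. So Assumption \ref{escape} holds if $\{\cT(\cdot|x,u)\}_{x,u}$ is tight, and in particular if $\X$ is compact.

\section{Supporting Results: Relaxed Limits and Continuity}

\subsection{Integration against converging measures}
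Part (i) of the first lemma is the generalized Fatou lemma \cite{Serfozo}.

\begin{lemma}\label{fatou}
\begin{itemize}
\item[(i)] Let finite measures $\mu_n$ converge weakly to $\mu$. Let $f_n,f$ be uniformly bounded and universally measurable, with $\liminf f_n(x_n)\ge f(x)$ whenever $x_n\to x$. Then $\liminf\mu_nf_n\ge\mu f$.
\item[(ii)] Let uniformly bounded Borel functions $f_n$ on $\X\times\U$ converge continuously to $0$, and let $x_n\to x$. Then $\sup_\sigma E_{x_n}^{\cT_n,\sigma}|f_n(X_t,U_t)|\to0$ for every $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\phi_m$ be the lower semicontinuous envelope of $\inf_{n\ge m}f_n$. Then $\liminf\mu_nf_n\ge\mu\phi_m$, and $\phi_m$ increases to a limit that is at least $f$.

(ii) Put $\phi_n^0=\sup_u|f_n(\cdot,u)|$ and $\phi_n^{t+1}=\sup_u\cT_n\phi_n^t(\cdot,u)$. By induction, using (i) and the compactness of $\U$, we have $\phi_n^t\to0$ continuously. The expectation in question is at most $\phi_n^t(x_n)$.
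\end{proof}

\subsection{Relaxed limits and continuity of the optimal cost}

\begin{lemma}\label{limits}
Every bounded design has a subsequence along which $j_n$ converges to some $j$, and for which there are a bounded lower semicontinuous $\hl$ and a bounded upper semicontinuous $\hu$ with the following properties.
\begin{itemize}
\item[(i)] If $x_n\to x$, then $\hl(x)\le\liminf h_n(x_n)\le\limsup h_n(x_n)\le\hu(x)$. For every $x$, each of $\hl(x)$ and $\hu(x)$ is the limit of $h_n(x_n)$ for some sequence $x_n\to x$.
\item[(ii)] For all $(x,u)$,
\begin{equation}\label{sub}
j+\hu(x)\le c(x,u)+\cT\hu(x,u).
\end{equation}
\item[(iii)] If $y_n\to y$, $h_n(y_n)\to\hl(y)$ and $\gamma_n(y_n)\to u$ along a subsequence, then
\begin{equation}\label{super}
j+\hl(y)\ge c(y,u)+\cT\hl(y,u).
\end{equation}
Moreover, there is a Borel stationary policy $\phi$ such that $(y,\phi(y))$ satisfies \eqref{super} for all $y$.
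\item[(iv)] $J_\infty^*(\cT,x)=j$ for all $x$.
\end{itemize}
If $\hl=\hu$, this function belongs to $\cH$, and $h_n$ converges to it continuously.
\end{lemma}

\begin{proof}
The constants $j_n$ are bounded by \eqref{gain}. On a separable metric space, every sequence of functions has a $\Gamma$-convergent subsequence \cite[Theorem 8.5 and Proposition 8.1]{DalMaso}. Applied to $h_n$ and then to $-h_n$, this gives (i).

For (ii), choose $x_n\to x$ with $h_n(x_n)\to\hu(x)$, and apply Lemma \ref{fatou}(i) to $-h_n$ in the inequality
\[
j_n+h_n(x_n)-\epsilon_n\le c(x_n,u)+\cT_nh_n(x_n,u).
\]
The last inequality of \eqref{design} gives \eqref{super} in the same way. Since $\U$ is compact, every $y$ has some $u$ satisfying \eqref{super}. The function $c+\cT\hl$ is lower semicontinuous, so it has a Borel minimizer $\phi$ \cite[Proposition 7.33]{BS}. This proves (iii).

Iterating \eqref{sub} under an arbitrary policy, and \eqref{super} under $\phi$, gives (iv). The final assertion follows from (i)--(iii).
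\end{proof}

This already answers Problem P1.

\begin{theorem}\label{continuity}
If a bounded design exists, then $J_\infty^*(\cT,\cdot)$ is constant, and $J_\infty^*(\cT_n,\cdot)$ converges to it uniformly along the index set of the design.
\end{theorem}

\begin{proof}
Apply Lemma \ref{limits}(iv) to every subsequence, and use \eqref{gain}.
\end{proof}

\subsection{The gap between the relaxed limits}
The next lemma explains why a condition at one state of each optimal set is enough.

\begin{lemma}\label{key}
Suppose that Assumption \ref{escape} holds and $h\in\cH$. Take a bounded design and a subsequence as in Lemma \ref{limits}, and let $\Delta=\sup(\hu-\hl)$. There is an optimal set $M$ with the following properties.
\begin{itemize}
\item[(i)] $\hu-\hl=\Delta$ on $M$.
\item[(ii)] If $y_n\to z\in M$ and $h_n(y_n)\to\hl(z)$ along a subsequence, then $R_n^k(y_n,\gamma_n)\to0$ along that subsequence, for every $k$.
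\end{itemize}
\end{lemma}

\begin{proof}
We begin with a maximum principle. Let $C$ be a nonempty closed set that is invariant under $\phi$. Let $f$ be bounded and upper semicontinuous, with $f(x)\le\cT f(x,\phi(x))$ on $C$. Then $f$ attains its supremum $s$ over $C$. Indeed, otherwise the closed sets $F_m=\{x\in C:f(x)\ge s-1/m\}$ decrease to the empty set, and $\rho(F_m)\le1/2$ for some $m$. Averaging the inequalities $f(x)\le E_x^{\cT,\phi}f(X_t)$ over $t$ then gives $f\le s-1/(2m)$ on $C$, a contradiction.

Since $h\in\cH$, we have $j=j^*$. Put $\delta=\hu-\hl$ and $g=\hl-h$. If $(y,u)$ satisfies \eqref{super}, then \eqref{sub} and the definition of $D$ give
\begin{equation}\label{two}
\delta(y)\le\cT\delta(y,u),\qquad g(y)\ge D(y,u)+\cT g(y,u).
\end{equation}
By the maximum principle, $M_0=\{\delta=\Delta\}$ is nonempty. It is closed, and it is invariant under $\phi$ by \eqref{two}. The maximum principle for $-g$ shows that $g$ attains its infimum $b$ over $M_0$. Let $M=\{y\in M_0:g(y)=b\}$. This set is nonempty and closed, and (i) holds.

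Let $y\in M$ and let $(y,u)$ satisfy \eqref{super}. The first inequality in \eqref{two} gives $\cT(M_0|y,u)=1$. The second then gives
\begin{equation}\label{stay}
D(y,u)=0,\qquad \cT(M|y,u)=1 .
\end{equation}
Taking $u=\phi(y)$ shows that $M$ is an optimal set.

We prove (ii) by induction on $k$, the case $k=0$ being trivial. It is enough to find, in any subsequence, a further one along which $R_n^{k+1}(y_n,\gamma_n)\to0$. So assume that $u_n=\gamma_n(y_n)\to u$. Then $(z,u)$ satisfies \eqref{super}, and hence \eqref{stay}. By Skorokhod's representation theorem, there are random states $Y_n\sim\cT_n(\cdot|y_n,u_n)$ converging almost surely to some $Y\sim\cT(\cdot|z,u)$, and $Y\in M$ almost surely. Put $g_n=h_n-h$. From \eqref{design},
\[
E\,g_n(Y_n)\to j^*+\hl(z)-c(z,u)-\cT h(z,u)=b-D(z,u)=b .
\]
Also $\liminf g_n(Y_n)\ge g(Y)=b$ almost surely. As the $g_n$ are uniformly bounded, these two facts give $g_n(Y_n)\to b$ in $L^1$. Along a further subsequence, therefore, $h_n(Y_n)\to\hl(Y)$ almost surely. The induction hypothesis and dominated convergence yield
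\[
R_n^{k+1}(y_n,\gamma_n)=D(y_n,u_n)+E\,R_n^k(Y_n,\gamma_n)\to0 .\qedhere
\]
\end{proof}

\section{Robustness to Incorrect Transition Kernels}

\subsection{Robustness under merging or overlap}
The following is our main result.

\begin{theorem}\label{main}
Let $h\in\cH$, and suppose that every optimal set contains a state at which the models merge or overlap.
\begin{itemize}
\item[(i)] Under Assumption \ref{escape}, every bounded design is robust, and has a subsequence along which $h_n$ converges continuously to an element of $\cH$.
\item[(ii)] Suppose that $\cH$ is bounded and that $\{\cT_n(\cdot|x,u)\}_{n,x,u}$ is tight, as it is when $\X$ is compact. Then every design is bounded and robust, and the ACOE is stable along $\{\cT_n\}$. Moreover, for any discount factors $\beta_n\uparrow1$, policies that attain the infimum in the $\beta_n$-discounted optimality equation of $\cT_n$, up to a uniform error $o(1)$, belong to a design. They therefore satisfy \eqref{robust}.
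\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the relaxed limits coincide.} Under the hypotheses of (i), take a bounded design, a subsequence as in Lemma \ref{limits}, and the set $M$ of Lemma \ref{key}. Let $z\in M$ be a state at which the models merge or overlap. Choose $x_n\to z$ and $y_n\to z$ with $h_n(x_n)\to\hu(z)$ and $h_n(y_n)\to\hl(z)$. Then $h_n(x_n)-h_n(y_n)\to\Delta$. We show that $\Delta=0$.

Suppose first that the models merge at $z$. Fix $\eta>0$ and take $k,r$ from Definition \ref{local}. By Lemma \ref{key}(ii), for large $n$ there are policies $\sigma_n$ satisfying \eqref{merge} with $(x,y,\gamma)=(x_n,y_n,\gamma_n)$. Put $g_n=h_n-h$ and $e_n=\cT_nh-\cT h$. Then $e_n\to0$ continuously, and
\begin{equation}\label{shape}
c+\cT_n(h+v)=j^*+h+D+e_n+\cT_nv
\end{equation}
for every bounded $v$. Insert this, with $v=g_n$, into \eqref{design} and iterate. Since $j_n\to j^*$ and $D\ge0$, Lemma \ref{fatou}(ii) gives, for each $t<k$,
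\begin{align*}
g_n(x_n)&\le R_n^k(x_n,\sigma_n)+E_{x_n}^{\cT_n,\sigma_n}g_n(X_t)+o(1),\\
g_n(y_n)&\ge E_{y_n}^{\cT_n,\gamma_n}g_n(X_t)-o(1).
\end{align*}
Average over $t<k$ and subtract. This gives $\Delta\le\eta(1+\sup_n\|g_n\|)$, and $\eta$ was arbitrary.

Suppose next that the models overlap at $z$. Pass to a subsequence along which $u_n=\gamma_n(y_n)\to u$. By Lemma \ref{key}(ii) with $k=1$, the action $u$ is optimal at $z$. Take $u_n'$ from Definition \ref{local}. Both $\mu_n=\cT_n(\cdot|x_n,u_n')$ and $\nu_n=\cT_n(\cdot|y_n,u_n)$ converge weakly to $\nu=\cT(\cdot|z,u)$. A weakly convergent sequence on $\X$ is tight \cite[Theorem 11.5.3]{Dudley}. So, along a subsequence, $\lambda_n=\mu_n\wedge\nu_n$ converges weakly to a measure $\lambda\le\nu$ of mass $\alpha>0$. By \eqref{design},
\[
h_n(x_n)-h_n(y_n)\le c(x_n,u_n')-c(y_n,u_n)+2\epsilon_n+(\mu_n-\lambda_n)h_n-(\nu_n-\lambda_n)h_n .
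\]
Lemma \ref{fatou}(i) gives $\Delta\le(\nu-\lambda)(\hu-\hl)\le(1-\alpha)\Delta$.

In both cases $\Delta=0$, so $h_n$ converges continuously to some $h'\in\cH$.

\emph{Step 2: robustness.} Let $D'$ be the regret defined by $h'$. By Lemma \ref{limits}(iii), $D'(y_n,\gamma_n(y_n))\to0$ for every convergent sequence $y_n$. Fix $\eta>0$ and let $F_m$ be the closure of $\bigcup_{n\ge m}\{y:D'(y,\gamma_n(y))\ge\eta\}$. These sets decrease to the empty set. For $n\ge m$ and all $x$,
\[
J_\infty(\cT,\gamma_n,x)-j^*=\limsup_{N\to\infty}\frac1N\sum_{t<N}E_x^{\cT,\gamma_n}D'(X_t,U_t)\le\eta+\|D'\|\rho(F_m).
\]
Thus \eqref{robust} holds along the subsequence. Every subsequence of the design has such a further subsequence, so (i) is proved.

\emph{Step 3: boundedness.} Assume the hypotheses of (ii). Tightness passes to the limit kernel, so Assumption \ref{escape} holds. Tightness also gives, for uniformly bounded $v_n$,
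\begin{equation}\label{upgrade}
v_n\to v\text{ continuously}\quad\Longrightarrow\quad\|T_nv_n-T_nv\|\to0 .
\end{equation}
Take $v_n=T_nh-j^*$. Since $|v_n-h|\le\sup_u|e_n(\cdot,u)|$, we have $v_n\to h$ continuously. By \eqref{upgrade},
\[
\theta_n:=\|T_nv_n-v_n-j^*\|\to0 .
\]

Suppose that some design is unbounded. Along a subsequence, $s_n=\spn(h_n-v_n)\to\infty$. We construct a bounded design that stays far from $\cH$. Fix $L>\sup_{h'\in\cH}\spn(h'-h)$. For large $n$, put
\[
a_n=(1-L/s_n)v_n+(L/s_n)h_n .
\]
Choose $\tau_n\in(0,1)$ tending to $0$ such that $\spn(T_nv_n-v_n)$ and $\spn(T_nh_n-h_n)$ are at most $\tau_n^2$. By the contraction principle there is $w_n$ with
\[
w_n=\tau_na_n+(1-\tau_n)T_nw_n .
\]
For $v=v_n$ and for $v=h_n$, nonexpansiveness gives
\[
\spn(w_n-v)\le\tau_n\spn(a_n-v)+(1-\tau_n)\big(\spn(w_n-v)+\tau_n^2\big).
\]
Hence $\spn(w_n-v_n)\le L+\tau_n$ and $\spn(w_n-h_n)\le s_n-L+\tau_n$. By the triangle inequality, $\spn(w_n-v_n)\to L$.

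Furthermore, $(1-\tau_n)(T_nw_n-w_n)=\tau_n(w_n-a_n)$ has span tending to $0$. So $w_n$ generates a bounded design. By (i), $w_n-w_n(x_0)\to h'\in\cH$ continuously along a subsequence. Then \eqref{upgrade} gives
\[
L=\lim\spn(T_nw_n-T_nh)=\lim\spn(T_nh'-T_nh)\le\spn(h'-h),
\]
a contradiction. Thus every design is bounded, and (i) gives robustness and stability.

\emph{Step 4: discounted policies.} Let $V_n=T_n(\beta_nV_n)$ be the discounted value function. Put $\tilde v_n=v_n-\inf v_n$ and $s=\sup_n\spn(v_n)$. Since $\tilde v_n-s\le0\le\tilde v_n$, the map $V\mapsto T_n(\beta_nV)$ does not decrease the left side below and does not increase the right side. Therefore
\[
\tilde v_n-s+\frac{j^*-\theta_n}{1-\beta_n}\le V_n\le\tilde v_n+\frac{j^*+\theta_n}{1-\beta_n}.
\]
It follows that $T_n(\beta_nV_n)-\beta_nV_n=(1-\beta_n)V_n$ has span at most $2s(1-\beta_n)+2\theta_n$. So $\beta_nV_n$ generates a design with the stated policies.
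\end{proof}

In part (ii) the ACOE of $\cT_n$ need not be solvable, and $\beta_n$ may approach $1$ arbitrarily fast compared with the model error.

\subsection{Comparison with the literature}
The ergodicity hypothesis used in \cite[Theorem 4.2]{KRY} is Assumption 1 of that paper. For every kernel $\mathcal S\in\{\cT,\cT_1,\cT_2,\dots\}$ and every Borel stationary $\gamma$, it requires an invariant law $\pi^{\mathcal S}_\gamma$ such that the $t$-step laws satisfy
\begin{equation}\label{UE}
\lim_{t\to\infty}\ \sup_{\mathcal S,\gamma,x}\|\mathcal S^t(\cdot|x,\gamma)-\pi^{\mathcal S}_\gamma\|_{TV}=0 .
\end{equation}

\begin{corollary}\label{recover}
Under \eqref{UE}, Assumption \ref{escape} holds, $\cH\neq\emptyset$, the models merge at every state, and every design is bounded. Hence every design is robust.
\end{corollary}

The proof is in Appendix \ref{appA}. So Theorem \ref{main}(i) contains \cite[Theorem 4.2]{KRY}. Example \ref{ex2} below shows that the containment is strict. Condition \eqref{UE} constrains all policies and all pairs of initial states. Theorem \ref{main} allows periodic and multichain behaviour, and it allows the true ACOE to have many solutions.

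\section{Necessity of the Conditions on Compact State Spaces}
With a single action, every design is robust for a trivial reason. A converse must therefore give the controller some way to make a mistake. We give it the option of waiting at a loss.

\begin{definition}
An \emph{idle extension} adds to $\U$ an isolated action $\circ$, with $\cT(\cdot|x,\circ)=\delta_x$ and a constant cost $c_\circ>\sup_xJ_\infty^*(\cT,x)$. The approximations $\cT_n(\cdot|x,\circ)$ may be any Borel kernels for which Assumption \ref{standing} still holds.
\end{definition}

\begin{theorem}\label{converse}
Let $\X$ be compact, let every $\cT_n$ be weakly continuous, and suppose that at least one design exists. The following are equivalent.
\begin{itemize}
\item[(a)] $\cH$ is nonempty and bounded and, for some $h\in\cH$, every optimal set contains a state at which the models merge.
\item[(b)] $\cH$ is nonempty and bounded and, for every $h\in\cH$, the models merge at every state.
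\item[(c)] The ACOE is stable along $\{\cT_n\}$.
\item[(d)] Every design is robust, both for the given models and for each of their idle extensions.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{main}(ii).

\emph{(c) implies (b).} Since a design exists, $\cH\neq\emptyset$. By compactness, $\|\cT_nh-\cT h\|\to0$ for each $h\in\cH$. So any sequence in $\cH$, assigned to sufficiently large indices $n$, generates a design. By (c), $\cH$ is bounded.

Fix $h\in\cH$ and suppose that merging fails at $z$ for some $\eta>0$. Then there are $n_1<n_2<\cdots$, states $x_k\to z$ and $y_k\to z$, and stationary policies $\gamma^k$ with the following properties. With $n=n_k$ and $\nu_k=m_n^k(y_k,\gamma^k)$, we have $R_n^k(y_k,\gamma^k)\le1/k$ and
\[
\inf_\sigma\ \sup_{f\in C(\X),\ \|f\|\le1}\big[R_n^k(x_k,\sigma)+m_n^k(x_k,\sigma)f-\nu_kf\big]\ge\eta .
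\]
The bracket depends on $\sigma$ only through the laws of $(X_t,U_t)$, $t<k$. The attainable tuples of laws are those that satisfy the initial condition and the linear flow equations of $\cT_n$. They form a convex set, which is weakly compact because $\cT_n$ is weakly continuous. The bracket is affine and continuous in the tuple and in $f$. By the minimax theorem \cite{Sion}, the infimum and supremum can be exchanged. So there is a continuous $f_k$ with $\|f_k\|\le1$ and
\begin{equation}\label{separate}
\inf_\sigma\big[R_n^k(x_k,\sigma)+m_n^k(x_k,\sigma)f_k\big]\ge\nu_kf_k+\eta/2 .
\end{equation}

For this $k$, define $W^0=0$ and $W^{t+1}=f_k/k+\min_u[D+\cT_nW^t]$, and put $W_k=W^k$. By dynamic programming, $W_k(x_k)$ is the left side of \eqref{separate}, whereas $W_k(y_k)\le1/k+\nu_kf_k$. Thus
\begin{equation}\label{jump}
W_k(x_k)-W_k(y_k)\ge\eta/2-1/k .
\end{equation}
Since $\min_uD=0$, we have $W^1=f_k/k$, and nonexpansiveness gives $\|W^{k+1}-W^k\|\le1/k$. By \eqref{shape},
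\[
\|T_{n_k}(h+W_k)-(h+W_k)-j^*\|\le2/k+\|e_{n_k}\|\to0 .
\]
So $h+W_k$ generates a design. By \eqref{jump}, no subsequence of it converges continuously. This contradicts (c).

\emph{(b) implies (d).} Theorem \ref{main}(ii) covers the given models. In an idle extension, put $\kappa=c_\circ-j^*>0$. Each $h\in\cH$ solves the extended ACOE, so its constant is still $j^*$. That equation reads $j^*+v=\min(Tv,c_\circ+v)$, which is equivalent to $j^*+v=Tv$. Thus $\cH$ is unchanged, and $D(x,\circ)=\kappa$.

Let $\gamma$ be a stationary policy of the extension with $R_n^k(y,\gamma)\le r$. It uses $\circ$ before time $k$ with probability at most $r/\kappa$. Replace $\circ$ by a fixed action of $\U$. The new policy has regret at most $r+k\|D\|r/\kappa$, and $m_n^k$ changes by at most $2r/\kappa$ in total variation. Hence the extended models merge at every state, with a smaller $r$, and Theorem \ref{main}(ii) applies to them.

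\emph{(d) implies (c).} Take a design for which the conclusion of stability fails. Passing to a subsequence with $j_n\to j$, we are in one of two cases.
\begin{itemize}
\item The design is bounded. Then $\hu\ne\hl$ in Lemma \ref{limits}. So there are $\kappa>0$ and sequences $x_n,y_n$ with a common limit such that $h_n(x_n)-h_n(y_n)\ge\kappa$ for large $n$. Also $J_\infty^*(\cT,\cdot)=j$.
\item There are $x_n,y_n$ with $h_n(x_n)-h_n(y_n)\to\infty$. In this case put $\kappa=2\|c\|+1$.
\end{itemize}
In both cases $c_\circ:=j+\kappa>\sup_xJ_\infty^*(\cT,x)$. For large $n$, the number $p_n=\kappa/(h_n(x_n)-h_n(y_n))$ lies in $(0,1]$, and $p_nd(x_n,y_n)\to0$. Therefore
\[
\cT_n(\cdot|x_n,\circ)=(1-p_n)\delta_{x_n}+p_n\delta_{y_n},\qquad\cT_n(\cdot|x,\circ)=\delta_x\quad(x\ne x_n)
\]
defines an idle extension. The quantity $c_\circ+\cT_nh_n(x,\circ)$ equals $j+h_n(x)$ at $x=x_n$ and exceeds it elsewhere. So setting $\gamma_n(x_n)=\circ$ gives a design of the extension, with error $\epsilon_n+|j_n-j|$. On the true system started at $x_n$, this policy idles forever and costs $c_\circ$. Thus (d) fails.
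\end{proof}

Neither half of (b) implies the other. In Example \ref{ex1}, $\cH$ is a single function, and so merging must fail. For two absorbing states with zero cost, the models merge but $\cH$ is unbounded.

We can now say exactly when nothing beyond Assumption \ref{standing} is needed from the approximate models.

\begin{corollary}\label{isolated}
Let $\X$ be compact and $h\in\cH$. The ACOE is stable along every sequence of Borel kernels satisfying Assumption \ref{standing} if and only if $\cH$ is bounded and every optimal set contains an isolated point of $\X$. In that case all designs are robust.
\end{corollary}

\begin{proof}
Sufficiency and robustness follow from Theorem \ref{main}(ii). The constant sequence $\cT_n=\cT$ shows that $\cH$ must be bounded.

Suppose that an optimal set $M$ contains no isolated point of $\X$. Let $A_n\subset M$ be a finite $1/n$-net of $M$. There are Borel maps $q_n,q_n'$, moving points by at most $1/n$, such that $q_n$ maps $\X$ into $\X\setminus A_n$, while $q_n'$ maps $M$ into $A_n$ and fixes all other points. Let $\cT_n(\cdot|x,u)$ be the image of $\cT(\cdot|x,u)$ under $q_n'$ if $x\in A_n$, and under $q_n$ otherwise. Assumption \ref{standing} holds. The function $g_n=-1_{A_n}$ satisfies $g_n=\min_u[D+\cT_ng_n]$, so $h+g_n$ generates a design by \eqref{shape}. Its jumps of size $1$ rule out uniform convergence to a continuous function.
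\end{proof}

\section{Application to Data-Driven Model Learning}

\subsection{Robustness from one actuated state}
Let $\U$ be a compact subset of a Euclidean space, and let $G:\X\times\U\to\R^p$ be continuous. Given $h\in\cH$, call a state $z$ \emph{actuated} if every action $u$ that is optimal at $z$ lies in the interior of $\U$, and $G(z,\cdot)$ has a surjective derivative at $u$.

\begin{lemma}\label{brouwer}
Suppose that $\cT_n(\cdot|x,u)$ depends on $(x,u)$ only through $G_n(x,u)$, where the $G_n$ are continuous and $G_n\to G$ continuously. Then the models overlap at every actuated state.
\end{lemma}

\begin{proof}
Let $x_n\to z$, $y_n\to z$ and $u_n\to u$ be as in Definition \ref{local}(ii). Let $A$ be a right inverse of the derivative at $u$. For all small $r>0$ and $|\xi|\le r$, we have $u+A\xi\in\U$ and $|G(z,u+A\xi)-G(z,u)-\xi|\le r/2$. For large $n$, the continuous map
\[
\xi\mapsto\xi-G_n(x_n,u+A\xi)+G_n(y_n,u_n)
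\]
therefore sends the ball $\{|\xi|\le r\}$ into itself. By Brouwer's theorem it has a fixed point. Letting $r$ decrease slowly with $n$, we obtain $u_n'\to u$ with $G_n(x_n,u_n')=G_n(y_n,u_n)$ for large $n$. The two transition laws are then equal.
\end{proof}

\begin{example}\label{ex2}
Let $\X=[-1,1]$, $x_0=0$, $\U=[-a,a]$ with $0<a<1$, and $c(x,u)=|x|$. The true next state is the projection of $G(x,u)=x+u$ onto $\X$. The policy $u\equiv0$ fixes every state, so neither Theorem 4.2 nor Theorem 5.2 of \cite{KRY} applies.

The function $h(x)=\sum_{t\ge0}(|x|-ta)^+$ belongs to $\cH$. Optimal actions bring the state to $0$ in finitely many steps, and the only optimal action at $0$ is $0$. Thus every optimal set contains the actuated state $0$. If $h'\in\cH$, then $g=h'-h$ satisfies $g=\min_u[D+\cT g]$. Its set of maximizers and its set of minimizers are therefore optimal sets. Both contain $0$, so $\cH=\{h\}$.

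Consequently, Theorem \ref{main}(ii) applies to all models whose next state is the projection of $G_n(x,u)+w$, where the $G_n$ are continuous and converge uniformly to $G$, and the law of $w$ tends weakly to $\delta_0$. \hfill$\diamond$
\end{example}

Now let $\X$ be $\R^p$ or $\R^p/\Z^p$, and consider
\begin{equation}\label{additive}
X_{t+1}=G(X_t,U_t)+w_t ,
\end{equation}
where $G$ is bounded and continuous, and the $w_t$ are independent with a common law $\mu$ that has an almost everywhere positive density. Let $\cT_n$ be the kernel of \eqref{additive} with $(G,\mu)$ replaced by estimates $(G_n,\mu_n)$.

\begin{theorem}\label{learning}
For the system \eqref{additive}, $\cH$ consists of one function. Suppose that some state is actuated, that $\mu_n\to\mu$ weakly, and that the $G_n$ are continuous, uniformly bounded, and converge to $G$ uniformly on compact sets. Then all conclusions of Theorem \ref{main}(ii) hold, and $J_\infty^*(\cT_n,\cdot)\to j^*$ uniformly. In particular, this is so almost surely when $G_n=G$ and $\mu_n$ is the empirical law of $n$ noise samples.
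\end{theorem}

\begin{proof}
Translates of $\mu$ are mutually equivalent and depend continuously on the shift in total variation. Since $G$ is bounded, any two of the laws $\cT(\cdot|x,u)$ have common mass at least some $\alpha>0$. So $T$ contracts the span seminorm on bounded continuous functions, and $\cH$ is a single function.

Every $\cT(\cdot|x,u)$ has full support, so the only optimal set is $\X$. The models overlap at the actuated state by Lemma \ref{brouwer}. Assumption \ref{standing} holds by Slutsky's theorem. The kernels $\cT_n$ form a tight family because the $\mu_n$ do and the $G_n$ are uniformly bounded. Now apply Theorems \ref{main}(ii) and \ref{continuity}. Finally, empirical laws converge weakly almost surely \cite[Theorem 11.4.1]{Dudley}.
\end{proof}

\subsection{Failure without an actuated state}

\begin{theorem}\label{counter}
Let $\X=\R/\Z$ and let $\mu$ be uniform. There are a compact set $\U\subset\R^2$, continuous functions $G$ and $c$, and integers $n_m\to\infty$ with the following property. Take $G_n=G$ and let $\mu_n$ be the empirical law of $n$ independent noise samples. Almost surely, the ACOE of $\cT_{n_m}$ has a bounded solution with a Borel minimizer for all large $m$, and every choice of bounded solutions and minimizers $\gamma_{n_m}$ satisfies
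\[
\liminf_{m\to\infty}\big[J_\infty(\cT,\gamma_{n_m},x)-J_\infty^*(\cT,x)\big]\ge1\qquad\text{for all }x .
\]
\end{theorem}

The proof is in Appendix \ref{appB}. In this example the true states $X_1,X_2,\dots$ are independent and uniform under every policy, and the dynamics are continuous, bounded and invertible in the noise. So the empirical consistency asserted in \cite[Theorem 6.1]{KRY} needs a further hypothesis, such as \eqref{UE} for the empirical kernels. The argument given there checks ergodicity only for the true kernel.

\section{Conclusion}
Average-cost robustness under continuous weak convergence does not require ergodicity. For tight families of kernels, it is enough that the true ACOE has a nonempty bounded set of continuous solutions and that the approximate models merge at one state of each optimal set. For compact state spaces and weakly continuous approximations, these conditions are exact in the sense of Theorem \ref{converse}. We have not treated unbounded costs, rates of convergence, or a converse on noncompact spaces.

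\appendix

\section{Proof of Corollary \ref{recover}}\label{appA}

\emph{Common mass under two policies.} Choose $t$ such that the supremum in \eqref{UE} is at most $1/2$. Fix a kernel $\mathcal S$ and two stationary policies $\gamma,\gamma'$, with invariant laws $\pi,\pi'$. Choose a Borel set $B$ with $\pi(B^c)+\pi'(B)=a$, where $a=(\pi\wedge\pi')(\X)$. Consider the policy that uses $\gamma$ on $B$ and $\gamma'$ on $B^c$. Started from $\pi$, it stays in $B$ up to time $t$ with probability at least $1-(t+1)\pi(B^c)$. Started from $\pi'$, it stays in $B^c$ with probability at least $1-(t+1)\pi'(B)$. The two probabilities of $\{X_t\in B\}$ differ by at most $1/2$, so $a\ge1/(2t+2)$.

Put $\alpha=1/(4t+4)$, and choose $\ell$ such that the supremum in \eqref{UE} at time $\ell$ is at most $\alpha$. We obtain:
\begin{itemize}
\item[$(*)$] In each model, the $\ell$-step laws from any two initial laws, under any two stationary policies, have common mass at least $\alpha$.
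\end{itemize}

\emph{Designs are bounded.} Iterating \eqref{design} for $\ell$ steps under $\gamma_n$ and using $(*)$ gives
\[
\spn(h_n)\le\ell(2\|c\|+2\epsilon_n)+(1-\alpha)\spn(h_n).
\]

\emph{$\cH$ is nonempty.} Let $V_\beta$ be the discounted value function of the true model, which is continuous, and put $v_\beta=\beta V_\beta$. Then $Tv_\beta-v_\beta=(1-\beta)V_\beta$ is bounded by $\|c\|$. The preceding estimate bounds $\spn(v_\beta)$ uniformly in $\beta$, and hence $\spn(Tv_\beta-v_\beta)\to0$ as $\beta\to1$.

Let $v,v'$ be two such functions with $\spn(Tv-v)$ and $\spn(Tv'-v')$ at most $\epsilon$, and let $\gamma,\gamma'$ be their minimizers. For $g=v-v'$ there is a constant $b$ with
\[
\cT g(x,\gamma(x))-\epsilon\le g(x)+b\le\cT g(x,\gamma'(x))+\epsilon .
\]
Iteration and $(*)$ give $\spn(g)\le2\ell\epsilon/\alpha$. So $v_\beta-v_\beta(x_0)$ converges uniformly as $\beta\to1$, and the limit is in $\cH$.

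\emph{Assumption \ref{escape} holds.} Given $\eta>0$, condition \eqref{UE} provides $s$ with $\rho(F)\le\eta+\sup_\gamma\cT^s(F|x_0,\gamma)$ for all $F$. If closed sets $F_m$ decrease to the empty set, then $1_{F_m}\to0$ continuously. Apply Lemma \ref{fatou}(ii) to the constant sequence of kernels $\cT$.

\emph{The models merge.} We use a Doeblin coupling. Fix $n$, states $x,y$ and a stationary policy $\gamma$, which we may take to be Borel. Let $\gamma^*$ be a Borel selector of optimal actions. Put $\mu_0=\delta_x$ and $\nu_0=\delta_y$. Let $\mu_i'$ be $\mu_{i-1}$ advanced $\ell$ steps in $\cT_n$ under $\gamma^*$, and let $\nu_i'$ be $\nu_{i-1}$ advanced $\ell$ steps under $\gamma$. Put
\[
\lambda_i=\mu_i'\wedge\nu_i',\qquad\mu_i=\mu_i'-\lambda_i,\qquad\nu_i=\nu_i'-\lambda_i .
\]
By $(*)$, the measures $\mu_i$ and $\nu_i$ have the same mass, which is at most $(1-\alpha)^i$.

Let $\sigma$ start from $x$ with $\gamma^*$. At time $i\ell$, if it has not yet switched, it switches permanently to $\gamma$ with probability $(d\lambda_i/d\mu_i')(X_{i\ell})$. At every time, the law of the state on the event that the switch has occurred is dominated by the law of the $\gamma$-chain started at $y$. Before the switch the regret is zero. Hence
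\[
R_n^k(x,\sigma)\le R_n^k(y,\gamma),\qquad\|m_n^k(x,\sigma)-m_n^k(y,\gamma)\|_{TV}\le\frac{2\ell}{\alpha k}.
\]
This gives \eqref{merge} for large $k$ and small $r$. Robustness follows from Theorem \ref{main}(i). \qed

\section{Proof of Theorem \ref{counter}}\label{appB}

\emph{Small sets containing translates of all $n$-point sets.} Fix $n$, $\epsilon>0$ and $\theta\in(0,1/2)$. Choose integers with $N_1\ge2/\epsilon$ and $N_{i+1}\ge N_i/\theta$, and let
\[
K=\bigcup_{i\le n}\{x\in\X:\dist(N_ix,\Z)\le\theta\},\qquad\text{so that}\quad\Leb(K)\le2n\theta .
\]
Given $w_1,\dots,w_n\in\X$, every open interval of length at least $2/N_i$ contains an open interval of length $2\theta/N_i$ whose points $y$ satisfy $y+w_i\in\operatorname{int}K$. Nesting these intervals gives $y\in(0,\epsilon)$ with $y+w_i\in\operatorname{int}K$ for all $i$. By compactness of $\X^n$, we can always take $y$ from one finite set $Y\subset(0,\epsilon)$.

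Every translate of $K$ has the same property. For a finite measure $\lambda$ and an open set $O\supset K$, the average of $\lambda(O+s)$ over $s\in\X$ is $\lambda(\X)\Leb(O)$. So, by decreasing $\theta$ and translating, we can place $K$ in an open set whose Lebesgue measure and $\lambda$-measure are both as small as we wish.

\emph{The model.} We shall construct numbers $\delta_m>0$, continuous functions $\chi_m,\psi_m:\X\to[0,1]$, and disjoint finite sets $Y_m\subset(0,2^{-m})$. Given these, put
\[
V=\{0\}\cup\bigcup_mY_m,\qquad\U=(\{0\}\times V)\cup(\{1\}\times[0,1]),\qquad f=\sum_m\delta_m\chi_m .
\]
Let $G(x,(1,v))=v$, $G(x,(0,0))=0$, and $G(x,(0,v))=v\psi_m(x)$ for $v\in Y_m$. Let $\zeta(y)=\omega_f(\dist(y,V))$, where $\omega_f$ is the modulus of continuity of $f$. For $u=(a,v)$, put
\[
c(x,u)=a+\zeta(G(x,u))-f(x).
\]
The $\delta_m$ will be summable, so $G$ and $c$ are continuous. The true states are uniform from time $1$ on. Hence the constant action $(0,0)$ is optimal, and a stationary policy loses at least the Lebesgue measure of the set on which it takes $a=1$.

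\emph{The construction.} At stage $m$, write $f_m=\sum_{l<m}\delta_l\chi_l$ and $V_m=\{0\}\cup\bigcup_{l<m}Y_l$. For a function $\varphi$, write $\bar\varphi(y)=n_m^{-1}\sum_{i\le n_m}\varphi(y+w_i)$, where the $w_i$ are the samples. Make the following choices in order, omitting conditions on stage $m-1$ when $m=1$.
\begin{enumerate}
\item Put $\delta_1=1$ and $\delta_m=\delta_{m-1}/(8n_{m-1})$. This ensures $\sum_{l>m}\delta_l\le\delta_m/(4n_m)$.
\item By the uniform law of large numbers, choose $n_m>n_{m-1}$ with $P(\spn(\bar f_m)>\delta_m/4)\le2^{-m}$.
\item Let $k_m=\lceil2/\delta_m\rceil+1$. Let $\Lambda_m(x)$ be the finite list of states reachable from $x$ in at most $k_m$ steps of the empirical model with $n_m$ samples, using actions in $\{0\}\times V_m$. Let $\lambda_m(B)$ be the expected number of entries of $\Lambda_m(\xi)$ in $B$, where $\xi$ is uniform and independent of the samples. This is a finite measure.
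\item Choose $\epsilon_m>0$ smaller than $2^{-m}$, $\min Y_{m-1}$ and $\dist(\supp\chi_{m-1},\X\setminus O_{m-1})$, and such that $\omega_{f_m}(\epsilon_m)\le\delta_m/(4n_m)$.
\item Choose $K_m$, an open set $O_m\supset K_m$ and $Y_m\subset(0,\epsilon_m)$ as above, for $n=n_m$, with
\[
n_m|V_m|\Leb(O_m)\le2^{-m},\qquad\sum_{l\le m}\lambda_l(O_m)\le2^{-m}.
\]
Take $\chi_m=1$ on $K_m$, $\psi_m=1$ on $\supp\chi_m$, and $\supp\psi_m\subset O_m$.
\end{enumerate}
By the Borel--Cantelli lemma, almost surely the following holds for all large $m$: $\spn(\bar f_m)\le\delta_m/4$, and $y+w_i\notin O_m$ for all $y\in V_m$ and $i\le n_m$. Fix such an $m$. By the choice of $\epsilon_{m+1}$, we then have $\bar\chi_m=0$ on $V\setminus Y_m$.

\emph{The best shift can be kept at no cost.} Some $\hat y\in Y_m$ has $\bar\chi_m(\hat y)=1$. By items 1 and 2,
\begin{equation}\label{gap}
\bar\chi_m(y)=0\quad\Longrightarrow\quad\bar f(y)\le\bar f(\hat y)-\delta_m/2 .
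\end{equation}
So a maximizer $y^*$ of $\bar f$ over $V$ lies in $Y_m$. By items 1 and 4,
\[
0\le\bar f(y^*)-\bar f(\hat y)\le\delta_m\big(\bar\chi_m(y^*)-1\big)+\frac{\delta_m}{2n_m}.
\]
Therefore $\chi_m(y^*+w_i)>0$, and hence $G(y^*+w_i,(0,y^*))=y^*$, for every $i\le n_m$.

\emph{The empirical ACOE is solvable.} Put $q(y)=\bar f(y^*)+\zeta(y)-\bar f(y)$. Then $q(y^*)=0$, and $q\ge0$ on $[0,1]$ by the definition of $\zeta$. With the constant $-\bar f(y^*)$ and the unknown function written as $r-f$, the ACOE becomes
\begin{equation}\label{reduced}
r(x)=\inf_{u=(a,v)}\big[a+q(G(x,u))+\bar r(G(x,u))\big].
\end{equation}
Iterating the right side from $0$ gives an increasing sequence of continuous functions. They vanish at the points $y^*+w_i$, and the action $(1,y^*)$ shows that they are at most $1$. Minimization over the compact set $\U$ commutes with increasing limits of continuous functions. So the limit is a bounded lower semicontinuous solution of \eqref{reduced}, and it has a Borel minimizer.

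\emph{Every solution gives a bad policy.} All bounded solutions of the ACOE have the same constant, namely the optimal average cost. So each corresponds to a bounded solution $r$ of \eqref{reduced}. Add a constant to $r$ so that $Q=q+\bar r$ has infimum $0$ on $[0,1]$. Then
\[
r(x)=\min\Big\{1,\ \inf_{v\in V}Q(G(x,(0,v)))\Big\}\in[0,1].
\]

Call $x$ \emph{typical} if $\Lambda_m(x)$ misses $\bigcup_{l\ge m}O_l$, and fix a typical $x$. At the states of $\Lambda_m(x)$, every action $(0,v)$ with $v\notin V_m$ gives $G=0$, just as $(0,0)$ does. Let $x'\in\Lambda_m(x)$ be reachable within $k_m-1$ steps, and let $y=G(x',(0,v))$ with $v\in V$. Then all points $y+w_i$ lie in $\Lambda_m(x)$. So $\bar\chi_m(y)=0$, and $q(y)\ge\delta_m/2$ by \eqref{gap}.

By induction on $s$, it follows that $r\ge\min(1,s\delta_m/2)$ at the states of $\Lambda_m(x)$ reachable within $k_m-s$ steps. In particular, $r=1$ at those reachable in one step. At $x$, every action with $a=0$ therefore has value at least $1+\delta_m/2>r(x)$. Thus every minimizer takes $a=1$ at every typical state.

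The expected Lebesgue measure of the set of states that are not typical is at most $\sum_{l\ge m}\lambda_m(O_l)\le2^{1-m}$. This is summable in $m$, so that measure tends to $0$ almost surely. Hence the loss has lower limit at least $1$. \qed

\end{document}
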